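# Minimax rates for generative modeling from samples and forces

Claude

*Autonomous unpublished manuscript*

## Abstract

Molecular simulators attach to each sample a force whose conditional mean is the score of the distribution to be learned. Experiments disagree on how much these labels reduce the number of samples needed. We answer this question for smooth free energies with arbitrarily high barriers, through three results: (i) upper and lower bounds on the minimax Kullback–Leibler risk at every level of force noise, which match up to constants outside one corner of the parameter range; (ii) a correction step that turns a force-matching estimate into an optimal density estimate, with no dependence on a log-Sobolev constant; and (iii) a proof that a diffusion model which exactly minimizes a mixed force and denoising loss does not memorize. With no regularization or early stopping, this model is consistent whenever the forces are square integrable, and for Lipschitz free energies in dimension at least three it is minimax optimal at unit force noise.

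## 1 Introduction

Generative models are often trained on the output of a simulator, and simulators return more than samples. In molecular coarse-graining, one observes a few coordinates of a large system together with the forces acting on them. In simulation-based inference, one can often record a joint score (Brehmer et al., 2020). In both cases the extra label is a noisy but unbiased measurement of a marginal score. How many samples are such labels worth?

Force matching regresses on the labels (Noid et al., 2008). Its excess loss is a Fisher divergence (see, e.g., Chen et al., 2026), which controls the Kullback–Leibler (KL) divergence through a log-Sobolev constant (Koehler et al., 2023). That constant is exponential in the barrier height, because the loss is nearly blind to the weights of separated wells (Wenliang & Kanagawa, 2020). Likelihood-based methods discard the forces (Shell, 2008), and Thaler et al. (2022) and Köhler et al. (2023) found them more data-efficient than force matching. On the other hand, Durumeric et al. (2024) report large savings from combining forces with denoising, and Park et al. (2026) from lowering the force noise. We know of no minimax analysis of these options.

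The closest statistical results concern other observation models. Derivative data lower the effective dimension of regression when the design density is bounded below (Hall & Yatchew, 2007), and rates for noiseless recovery from random points are known (Krieg et al., 2022). One of our exponents, $2s/(2s+d-2)$, also arises when a diffusion path is observed continuously (Dalalyan & Reiss, 2007). In our problem the design density is itself the unknown, it can vary by exponential factors, and positions and labels both carry information about it.

This paper makes the following contributions. *(i)* We determine the minimax KL risk as a function of the sample size, the system size and the force noise (Thm. 3.3). For smoothness $s$, dimension $d\ge3$ and unit noise, forces improve the rate from $n^{-2s/(2s+d)}$ to $n^{-2s/(2s+d-2)}$. The log-Sobolev argument gives only $n^{-2(s-1)/(2s+d-2)}$, with an exponential prefactor. *(ii)* We attain the optimal rate by correcting a force-matching estimate, using positions at low frequencies and forces at high frequencies (Prop. 3.2). *(iii)* We show that force labels remove memorization from unregularized diffusion models (Thms. 4.1 and 4.2).

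## 2 Background

### 2.1 Samples labelled with forces

Let $(X,Y)$ have density proportional to $e^{-U(x,y)}$, where $X$ collects the $d$ coordinates of interest and $Y$ the rest. The marginal density of $X$ is $p\propto e^{-V}$, where $V$ is the free energy. The simulator reports $X$ and the force $F=-\nabla_xU(X,Y)$. Differentiating under the integral sign gives

$$\mathbb E[F\mid X]=f(X),\qquad f:=\nabla\log p=-\nabla V. \tag{1}$$

The hidden coordinates act as label noise. This noise vanishes if nothing is hidden, and it is large if $X$ is coupled to $Y$ through stiff bonds.

### 2.2 The minimax problem

**The model.** We choose units in which $f$ has size one, and work on the periodic box $\mathbb T=(\mathbb R/R\mathbb Z)^d$ for an integer $R\ge1$. We observe $n$ independent copies $(X_i,F_i)$ of $(X,F)$, and write

$$M=R^d,\qquad m=n/M\ge1$$

for the volume and the number of samples per unit volume.

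Fix $s\ge1$. For $s=1$, let $\|f\|_{s-1}=\sup|f|$. For $s>1$, write $s-1=r+\alpha$ with $r$ an integer and $\alpha\in(0,1]$. Then $\|f\|_{s-1}$ is the maximum of the sup norms of the partial derivatives of $f$ of order $0,\dots,r$ and the $\alpha$-Hölder constants of those of order $r$. The class $\mathcal P(s,\sigma,R)$ consists of the laws of $(X,F)$ that satisfy (1) with $V\in C^1$ and

$$\|f\|_{s-1}\le1,\qquad \mathbb E\big[|F-f(X)|^2\,\big|\,X\big]\le\sigma^2 .$$

We write $\sigma=\infty$ when no forces are observed. The class allows barriers of height proportional to $R$, so density ratios and log-Sobolev constants can be exponential in $R$.

**The risk.** We study

$$\mathcal R=\inf_{\hat p}\ \sup_{\mathcal P(s,\sigma,R)}\mathbb E\,\mathrm{KL}(p\,\|\,\hat p).$$

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $s$ and $d$. In particular, they do not depend on $n$, $R$ or $\sigma$.

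## 3 Density estimation algorithms and analysis

### 3.1 Correcting a force-matching estimate

Partition $\mathbb T$ into $M$ unit cells. On a cell $Q$, identified with $[0,1]^d$, the conditional density $p_Q$ takes values in $[e^{-\sqrt d},e^{\sqrt d}]$. We first estimate $p_Q$ from $N$ samples that fall in $Q$.

**Local force matching.** A *pilot* is a 1-Lipschitz function $\tilde V$ on $Q$ with $\tilde V(0)=0$. Its force error is

$$\delta^2=\int_Q|\nabla\tilde V-\nabla V|^2\le4 .$$

**Proposition 3.1 (Error of local force matching).** *Let $K=2^J$ for an integer $J\geq 0$, with $K^d\le3N$. From $N$ samples in $Q$ one can construct a pilot with*

$$\mathbb E\,\delta^2\lesssim K^{2-2s}+\sigma^2K^d/N .$$

The proof is in App. B.1. Taking $e^{-\tilde V}$ as the estimate would give a KL bound of order $\delta^2$. The next step gains a factor $K^{-2}$.

**Two identities for the remaining tilt.** Write $p_Q=g\,e^{-\tilde V}$. Let $(\varphi_k)_{k\in\mathbb N_0^d}$ be the orthonormal cosine basis of $L^2(Q)$. Its elements satisfy $-\Delta\varphi_k=\pi^2|k|^2\varphi_k$ and have zero normal derivative on $\partial Q$. Since $\nabla g=g\,(f+\nabla\tilde V)$, Green's formula and (1) give two expressions for $g_k=\int_Qg\varphi_k$, where $X\sim p_Q$:

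$$g_k=\mathbb E\big[e^{\tilde V(X)}\varphi_k(X)\big], \tag{2}$$

$$g_k=\frac1{\pi^2|k|^2}\,\mathbb E\big[e^{\tilde V(X)}\langle F+\nabla\tilde V(X),\nabla\varphi_k(X)\rangle\big]\qquad(k\ne0). \tag{3}$$

Let $\hat g_k$ be the empirical version of (2) if $|k|\le\sigma$, and of (3) otherwise. Set $\hat g=\sum_{|k|\le K}\hat g_k\varphi_k$. We obtain $\hat p_Q$ by clipping $\hat g\,e^{-\tilde V}$ to $I=[e^{-2\sqrt d},e^{2\sqrt d}]$ and normalizing.

Force identities like (3) are used in liquid-state simulation (Adib & Jarzynski, 2005; Borgis et al., 2013), where several estimators have also been combined to reduce variance (Coles et al., 2021). Multiplicative correction of a pilot goes back to Hjort & Glad (1995).

**Proposition 3.2 (From force error to KL error).** *For every fixed pilot, every finite $\sigma$ and every $K\ge1$, the estimate built from $N$ fresh samples satisfies*

$$\mathbb E\,\mathrm{KL}(p_Q\,\|\,\hat p_Q)\lesssim\frac{\delta^2}{K^2}+\frac1N\sum_{0<|k|\le K}\min\Big\{1,\frac{\sigma^2+\delta^2}{|k|^2}\Big\}.$$

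The proof, in App. B.2, uses no smoothness beyond $|f|\le1$. It applies to a pilot trained by any method.

**The global estimator.** If cell $Q$ contains $N_Q$ samples, we output

$$\hat p=\sum_Q\frac{N_Q+1}{n+M}\,\hat p_Q\,\mathbf 1_Q . \tag{4}$$

The cell weights come from counts, so forces are never integrated across a high barrier.

### 3.2 Comparison through minimax rates

Define

$$D_J=\sum_{j=0}^J2^{jd}\min\{1,\sigma^24^{-j}\},\qquad \rho=\min_{J\in\mathbb N_0:\ 2^{Jd}\le m}\Big\{4^{-sJ}+\frac{D_J}m\Big\}.$$

The quantity $D_J$ counts the frequencies up to $2^J$, discounting those that forces measure better than positions.

**Theorem 3.3 (Minimax risk with force labels).** *Let $s\ge1$ and $d\ge1$, with $(s,d)\ne(1,2)$. For all $\sigma\in[0,\infty]$, all $R$ and all $n\ge R^d$,*

$$\rho\ \lesssim\ \mathcal R\ \lesssim\ \rho+1/m .$$

*Moreover, for a constant $C_0=C_0(s,d)$:*

*(i) $\mathcal R\asymp\rho+1/m$ if $\sigma\ge1$, or $d\ge2s$, or $R\ge C_0\log(4m)$.*

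*(ii) $\mathcal R\asymp\rho$ if $R=1$ and $d\ge3$.*

*The lower bounds also hold for squared Hellinger loss, and for labels that are the true forces of a system coupled to a harmonic bath.*

The proof is in Apps. B.3 and B.4. Tab. 1 evaluates the rate.

| Dimension | $\sigma\le m^{1/(2s+d)}$ | $\sigma\ge m^{1/(2s+d)}$, or positions only |
|---|---|---|
| $d=1$ | $(1+\sigma)/m$ | $m^{-2s/(2s+1)}$ |
| $d=2$ | $\frac1m+\frac{\sigma^2}m\log\big(e+\frac{m}{(1+\sigma)^{2s+2}}\big)$ | $m^{-2s/(2s+2)}$ |
| $d\ge3$ | $\frac1m+m^{-2s/d}+(\sigma^2/m)^{2s/(2s+d-2)}$ | $m^{-2s/(2s+d)}$ |

*Table 1: The order of $\rho+1/m$.*

Forces improve the order of the risk only below the noise level $m^{1/(2s+d)}$. Noisy forces can therefore be useless on a small data set and valuable on a large one, which is consistent with both kinds of empirical finding.

For $d\ge\max\{3,2s\}$ and small $\varepsilon$, the number of samples needed for KL error $\varepsilon$ is

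$$n\asymp R^d\,\varepsilon^{-1-d/(2s)}\cdot\min\{1,\ \varepsilon+\sigma^2\varepsilon^{1/s}\}.$$

The last factor is the saving due to forces, and its exponents do not depend on the dimension.

Some condition is needed in (i). By (ii), exact forces give a rate faster than $1/n$ in the unit box when $3\le d<2s$. In a box of side $C_0\log(4m)$, rarely visited regions prevent this.

## 4 Diffusion-based algorithms and analysis

The estimator (4) has a tuned resolution. We now consider a diffusion model with no tuning.

Let $X_t=X+\sqrt t\,Z$ modulo $R$, with $Z$ an independent standard Gaussian vector. Let $\gamma_t$ be the heat kernel on $\mathbb T$, so that $X_t$ has density $p_t=p*\gamma_t$. The score $S_t=\nabla\log p_t$ satisfies

$$S_t(x)=\mathbb E[F\mid X_t=x]=\mathbb E[-Z/\sqrt t\mid X_t=x]. \tag{5}$$

The convex combination $(F-\sqrt t\,Z)/(1+t)$ of these labels is the mixed label of Phillips et al. (2024) and De Bortoli et al. (2024). We use the time weighting for which the excess loss is a path-space KL divergence. Domingo-Enrich et al. (2026) show that, under this weighting, mixing removes the endpoint divergence in the variance of the denoising label. The empirical loss is

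$$\frac1n\sum_{i=1}^n\int_0^T\mathbb E_Z\Big|u_t(X_i+\sqrt t\,Z)-\frac{F_i-\sqrt t\,Z}{1+t}\Big|^2\,dt .$$

Its minimizer over all measurable vector fields $u$ is the conditional mean of the label:

$$\hat S_t(x)=\frac1{1+t}\sum_iw_i(x)F_i+\frac t{1+t}\nabla\log q_t(x),$$

$$q_t(x)=\frac1n\sum_i\gamma_t(x-X_i),\qquad w_i(x)=\frac{\gamma_t(x-X_i)}{n\,q_t(x)} .$$

Blended kernel estimators of this kind also appear in Duston & Bui-Thanh (2026). Fix any $T\ge R^2\log(en)$. Let $\hat p^{\rm diff}$ be the law of $\Xi_T$ given the data, where

$$d\Xi_\tau=\hat S_{T-\tau}(\Xi_\tau)\,d\tau+dB_\tau,\qquad \Xi_0\sim\mathrm{Unif}(\mathbb T).$$

With the denoising label alone, this construction returns a training point (Pidstrigach, 2022), so its KL error is infinite. Guarantees for denoising therefore restrict the model or stop the sampler early (e.g., Oko et al., 2023). The mixed label needs neither.

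**Theorem 4.1 (Universal consistency without regularization).** *Fix $d$ and $R$. Let $(X,F)$ have any law such that $\mathbb E|F|^2<\infty$ and $\mathbb E[F\,\phi(X)+\nabla\phi(X)]=0$ for all smooth $\phi:\mathbb T\to\mathbb R$. Then $\mathbb E\,\mathrm{KL}(p\,\|\,\hat p^{\rm diff})\to0$ as $n\to\infty$.*

The hypothesis is the weak form of (1). The density may vanish, and its score may be unbounded.

**Theorem 4.2 (Rate of the unregularized diffusion model).** *Let $1\le s\le2$ and $d>2s$. Uniformly over $\mathcal P(s,\sigma,R)$,*

$$\mathbb E\,\mathrm{KL}(p\,\|\,\hat p^{\rm diff})\lesssim m^{-2s/d}+\sigma^2m^{-2/d}.$$

*By Thm. 3.3, this is minimax optimal whenever $\sigma\lesssim m^{-(s-1)/d}$.*

Both proofs are in App. C. For $s=1$ and $\sigma\le1$ the rate is $m^{-2/d}$, whereas no estimator based on positions can beat $m^{-2/(d+2)}$. For $s=2$, $d\geq5$ and exact forces, the two rates are $m^{-4/d}$ and $m^{-4/(d+4)}$. The model does not use the value of $s$ or $\sigma$.

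## 5 Conclusion

We have quantified the value of force labels for learning a distribution. Positions determine the weights of wells and the slowly varying part of the density. Forces determine the variation at frequencies above the noise level. Using both is minimax optimal, and mixing them in a diffusion loss is enough to prevent memorization.

**Limitations and future work.** Our bounds can differ by the additive term $1/m$ when $\sigma<1$, $d<2s$ and $R<C_0\log(4m)$ all hold, except in case (ii) of Thm. 3.3. The case $(s,d)=(1,2)$ is excluded because our upper bound acquires a logarithm there. The constants grow quickly with $d$. We assume independent equilibrium samples, so correlated trajectories and biased sampling remain to be treated.

## A Useful theoretical results

**Lemma A.1 (Matrix Chernoff bound; Tropp, 2012).** *Let $G$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $L$. If the spectrum of $\mathbb EG$ lies in $[\mu_-,\mu_+]$, then the spectrum of $G$ lies in $[\mu_-/2,2\mu_+]$ with probability at least $1-2ke^{-\mu_-/(8L)}$.*

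**Lemma A.2 (Assouad).** *Let $(P_\omega)$ be indexed by sign vectors $\omega=(\omega_A)$, and suppose that flipping one sign changes $P_\omega$ by at most $1/2$ in total variation. For any numbers $a_A\geq0$ and statistics $\hat a_A$,*

$$\max_\omega\mathbb E_\omega\sum_A(\hat a_A-\omega_Aa_A)^2\ge\frac14\sum_Aa_A^2 .$$

*Proof.* For uniform $\omega$, the sign of $\hat a_A$ differs from $\omega_A$ with probability at least $1/4$. On that event the summand is at least $a_A^2$. ∎

**Lemma A.3 (Localized wavelets).** *There is an orthonormal family $(\psi_A)$, indexed by the dyadic cubes $A\subset\mathbb T$ of side $2^{-j}$, $j\ge0$, such that $\psi_A$ has integral zero and is supported in the interior of $A$. Its derivatives of order $l\le\lceil s\rceil+1$ are bounded by $C2^{j(l+d/2)}$.*

*Proof.* There are compactly supported orthonormal wavelet bases of any finite smoothness (Daubechies, 1988). Choose a tensor wavelet supported inside the unit cube and rescale it to each $A$. The resulting functions are distinct members of the same basis. ∎

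**Lemma A.4 (Heat kernel).** *Let $|z|$ denote the distance to $0$ in $\mathbb T$. For $t\le R^2$ we have $\gamma_t(z)\asymp t^{-d/2}e^{-|z|^2/(2t)}$, and for $t\ge R^2$ we have $\gamma_t\asymp1/M$. Also $\max\gamma_t=\gamma_t(0)$, which decreases in $t$.*

*Proof.* The kernel factorizes over coordinates. In one dimension, $(z+kR)^2-z^2\ge|k|(|k|-1)R^2$ for $|z|\le R/2$ and $k\in\mathbb Z$. This gives the first claim. For $t\ge R^2$, the kernel is an average of translates of $\gamma_{R^2}$, which gives the second. The last claim follows from the Fourier series. ∎

## B Proofs for the density estimators

### B.1 Proof of Prop. 3.1: local force matching

For $s=1$, take $\tilde V=0$. Now let $s>1$.

For a dyadic cube $A\subset Q$ of side $2^{-j}$, let the vector $e_A(x)$ list a basis of the polynomials of degree at most $r$. We take this basis orthonormal for the uniform probability on $A$, and extend it by zero. Then $|e_A|\lesssim1$. Set

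$$G_A=\frac{2^{jd}}N\sum_ie_A(X_i)e_A(X_i)^\top .$$

Call $A$ *good* if the spectrum of $G_A$ lies in $[e^{-\sqrt d}/2,\,2e^{\sqrt d}]$. By Lem. A.1 and $2^{Jd}\le3N$, a cube of level $j\le J$ fails to be good with probability $\lesssim\exp(-c2^{(J-j)d})$.

On a good cube, the least-squares polynomial fit to the labels has value $\sum_il_iF_i$ at $x$, where

$$l_i=2^{jd}N^{-1}e_A(x)^\top G_A^{-1}e_A(X_i).$$

Testing $G_A$ on the constant polynomial shows that $A$ contains $\lesssim N2^{-jd}$ samples. Hence $\sum|l_i|\lesssim1$ and $\sum l_i^2\lesssim2^{jd}/N$. The fit reproduces polynomials of degree at most $r$. By Taylor's theorem, its mean squared error given the positions is

$$\lesssim4^{-j(s-1)}+\sigma^22^{jd}/N .$$

Let $\hat f(x)$ be the fit on the smallest good cube of level at most $J$ that contains $x$. If there is none, set $\hat f(x)=0$ and call the level $-1$; the error is then at most one. A level $j<J$ is used only if the cube of level $j+1$ is not good. Therefore

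$$\mathbb E|\hat f(x)-f(x)|^2\lesssim\frac{\sigma^2K^d}N+\sum_{j=-1}^J4^{-j(s-1)}e^{-c2^{(J-j-1)d}}\lesssim\frac{\sigma^2K^d}N+K^{2-2s}.$$

The negative gradients of pilots form a convex subset of $L^2(Q)$ that contains $f$. This set is closed by the Arzelà–Ascoli theorem. Projecting $\hat f$ onto it gives a pilot and does not increase the distance to $f$. ∎

### B.2 Proof of Prop. 3.2: from force error to KL error

For a positive function $u$ on $Q$, two applications of $\log y\le y-1$ give

$$\mathrm{KL}\Big(p_Q\,\Big\|\,\frac u{\int u}\Big)\le\int\Big(p_Q\log\frac{p_Q}u-p_Q+u\Big)\le\int\frac{(p_Q-u)^2}u . \tag{6}$$

Let $\theta=\hat g_0/g_0$. Both $\hat g_0$ and $g_0$ are averages of $e^{\tilde V}$, so $\theta\in[e^{-\sqrt d},e^{\sqrt d}]$ and $\mathbb E(\theta-1)^2\lesssim1/N$. The function $\theta p_Q$ takes values in $I$, so clipping does not increase the distance to it. Apply (6) with $u$ equal to the clipped function divided by $\theta$. This gives

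$$\mathrm{KL}(p_Q\,\|\,\hat p_Q)\lesssim\|\hat g-\theta g\|_{L^2(Q)}^2 .$$

We decompose

$$\hat g-\theta g=\sum_{0<|k|\le K}(\hat g_k-g_k)\varphi_k-\sum_{|k|>K}g_k\varphi_k+(1-\theta)(g-g_0).$$

*First term.* The estimates $\hat g_k$ are unbiased. We have $|\varphi_k|\lesssim1$, $|\nabla\varphi_k|\lesssim|k|$ and $\mathbb E|F+\nabla\tilde V(X)|^2\lesssim\sigma^2+\delta^2$. The variance of $\hat g_k$ is thus $\lesssim1/N$ for $|k|\le\sigma$, and $\lesssim(\sigma^2+\delta^2)/(N|k|^2)$ for $|k|>\sigma$. Since $\delta^2\le4$, in both cases it is $\lesssim N^{-1}\min\{1,(\sigma^2+\delta^2)/|k|^2\}$.

*Second term.* Bessel's inequality for the orthonormal fields $\nabla\varphi_k/(\pi|k|)$ gives $\sum_k\pi^2|k|^2g_k^2\le\|\nabla g\|^2\lesssim\delta^2$. The squared norm of this term is therefore $\lesssim\delta^2/K^2$.

*Third term.* The same inequality gives $\|g-g_0\|^2\lesssim\delta^2$. The contribution is $\lesssim\delta^2/N$, which is absorbed by the summands with $|k|=1$. ∎

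### B.3 Proof of Thm. 3.3: upper bounds

**One cell.** Let $N\ge2$ and $K=2^J$ with $K^d\le N$. We claim that some estimator satisfies

$$\mathbb E\,\mathrm{KL}(p_Q\,\|\,\hat p_Q)\lesssim K^{-2s}+\frac{D_J+\mathbf 1\{d\le2\}}N . \tag{7}$$

Suppose first that $K>\sigma$. Split the samples into two halves, and use one for Prop. 3.1 and the other for Prop. 3.2. The bound in Prop. 3.2 is concave in $\delta^2$, so we may replace $\delta^2$ by its mean. Inside the sum we use $\sigma^2K^d/N\le\sigma^2$. The risk is then

$$\lesssim K^{-2s}+\frac{\sigma^2K^{d-2}}N+\frac{D_J}N+\frac{K^{2-2s}}N\sum_{0<|k|\le K}|k|^{-2}.$$

Here $\sigma^2K^{d-2}$ is the last summand of $D_J$. If $d\ge3$, the final term is $\lesssim K^{d-2s}/N\le K^{-2s}$. If $d=1$, or if $d=2$ and $s>1$, it is $\lesssim1/N$.

Suppose next that $K\le\sigma$. Ignore the forces, and estimate by sample means the coefficients of $p_Q$ in an orthonormal basis of piecewise polynomials of degree less than $s$ on the grid of side $1/K$. Since $p_Q$ has bounded Hölder norm of order $s$, the squared bias is $\lesssim K^{-2s}$. The variance is $\lesssim K^d/N\le D_J/N$. Clipping to $I$, normalizing and applying (6) proves (7).

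If $R=1$, there is only one cell and $N=n$. Thus (7) gives the upper bound in (ii), the case $n=1$ being trivial.

**All cells.** Let $J$ attain the minimum defining $\rho$. In a cell with $N_Q\ge2$, use the level $\min\{J,\lfloor d^{-1}\log_2N_Q\rfloor\}$. In the other cells, use the uniform density. Given the cell assignments, (7) yields

$$\mathbb E\big[\mathrm{KL}(p_Q\,\|\,\hat p_Q)\,\big|\,N_Q\big]\lesssim4^{-sJ}+(N_Q+1)^{-2s/d}+\frac{D_J+1}{N_Q+1}. \tag{8}$$

Let $\pi_Q=p(Q)$ and $\hat\pi_Q=(N_Q+1)/(n+M)$. By the chain rule,

$$\mathrm{KL}(p\,\|\,\hat p)=\mathrm{KL}(\pi\,\|\,\hat\pi)+\sum_Q\pi_Q\,\mathrm{KL}(p_Q\,\|\,\hat p_Q).$$

A binomial count satisfies $\mathbb E(N_Q+1)^{-1}\le1/((n+1)\pi_Q)$. Consequently,

$$\mathbb E\,\mathrm{KL}(\pi\,\|\,\hat\pi)\le\mathbb E\sum_Q\frac{\pi_Q^2}{\hat\pi_Q}-1\le\frac1m,\qquad \sum_Q\pi_Q\,\mathbb E\frac1{N_Q+1}\le\frac1m .$$

If $2s\le d$, Jensen's inequality bounds the average of the middle term in (8) by $m^{-2s/d}\le4^{-sJ}$. If $2s>d$, that average is at most $1/m$. Hence $\mathcal R\lesssim\rho+1/m$. ∎

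To obtain Tab. 1, note that $D_J\asymp K^d$ for $K=2^J\le\sigma$. For $K>\sigma$, the order of $1+D_J$ is $1+\sigma$ if $d=1$, it is $1+\sigma^2\log(2K/\max\{1,\sigma\})$ if $d=2$, and it is $1+\sigma^2K^{d-2}$ if $d\ge3$. Minimizing over $K$ gives the entries.

### B.4 Proof of Thm. 3.3: lower bounds

**The labels.** We take $F=f(X)+\sigma d^{-1/2}\zeta$, with $\zeta$ an independent standard Gaussian vector. These labels are true forces. Let $\iota:\mathbb T\to\mathbb R^{2d}$ embed each coordinate as a circle of length $R$, so that $D\iota^\top D\iota$ is the identity. The energy

$$U(x,y)=V(x)+\tfrac12\big|y-\sigma d^{-1/2}\iota(x)\big|^2$$

has marginal $p$, and $-\nabla_xU(X,Y)$ has the stated law.

**The perturbations.** Let $p_0$ be a density with $\|\nabla\log p_0\|_{s-1}\le1/2$. Suppose that it equals a constant $\mu$ on a union $\Omega$ of at least $M/4$ unit cells. For a finitely supported sequence $a_j\geq 0$, set

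$$p_\omega=p_0(1+h_\omega),\qquad h_\omega=\sum_j\ \sum_{A\subset\Omega\text{ of level }j}\omega_A\,a_j\,\psi_A .$$

Each $p_\omega$ integrates to one. By Lem. A.3, disjointness of supports within a level, and interpolation between integer orders,

$$\|h_\omega\|_\infty+\|\nabla h_\omega\|_{s-1}\lesssim\sum_ja_j2^{j(s+d/2)} .$$

Hence there is $c_0>0$ such that, whenever

$$\sum_ja_j2^{j(s+d/2)}\le c_0, \tag{9}$$

we have $|h_\omega|\le1/2$ and all the laws belong to $\mathcal P(s,\sigma,R)$.

Given an estimate $\hat p$, clip it on $\Omega$ to $[\mu/2,3\mu/2]$ and write the result as $\mu(1+\hat h)$. Then

$$\mathrm{KL}(p_\omega\,\|\,\hat p)\ge\int\big(\sqrt{p_\omega}-\sqrt{\hat p}\big)^2\ge\frac\mu6\int_\Omega(h_\omega-\hat h)^2 .$$

Suppose that one sign flip changes the law of the data by at most $1/2$ in total variation. Bessel's inequality and Lem. A.2 then give

$$\mathcal R\gtrsim\mu M\sum_j2^{jd}a_j^2 . \tag{10}$$

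We apply (10) three times.

**1. Perturbations hidden by noise.** Let $v_j=2^{jd}\min\{1,\sigma^24^{-j}\}/m$ and $J_m=\lfloor d^{-1}\log_2m\rfloor$. Let $J$ be the largest integer in $[0,J_m]$ with $v_J\le4^{-sJ}$, which exists because $v_0\le1$. We show that $\mathcal R\gtrsim D_J/m$. This is trivial for $\sigma=0$, so assume $\sigma>0$.

Take $p_0$ uniform, and $a_j^2=c_12^{-jd}v_j$ for $j\le J$. Consecutive terms of the sum in (9) grow by a factor at least $\sqrt2$, and the last is at most $\sqrt{c_1}$. So (9) holds for small $c_1$.

Flipping a sign at level $j$ changes $h_\omega$ by $\pm2a_j\psi_A$, and changes the mean force by $O(a_j(|\psi_A|+|\nabla\psi_A|))$. The KL divergence between the two laws of the data is therefore

$$\lesssim\frac nM\Big(a_j^2+\frac{4^ja_j^2}{\sigma^2}\Big)\lesssim c_1 .$$

The second term is absent when $\sigma=\infty$. For small $c_1$, Pinsker's inequality lets us apply (10), which gives $\mathcal R\gtrsim\sum_{j\le J}v_j=D_J/m$.

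**2. Perturbations between samples.** Use a single level $j$ with $2^{jd}\ge2n\mu$, and set $a_j=c_02^{-j(s+d/2)}$. Flipping $\omega_A$ changes neither the density nor the force outside $A$. The total variation distance is thus at most $n\,p_\omega(A)=n\mu2^{-jd}\le1/2$. By (10),

$$\mathcal R\gtrsim\mu M4^{-sj}. \tag{11}$$

With $p_0$ uniform and the smallest admissible $j$, this reads $\mathcal R\gtrsim m^{-2s/d}$.

Return to the integer $J$ of step 1. If $J=J_m$, then $4^{-sJ}\lesssim m^{-2s/d}$. Otherwise $4^{-s(J+1)}<v_{J+1}\le2^dv_J\le2^dD_J/m$. In both cases, $\mathcal R\gtrsim4^{-sJ}+D_J/m\ge\rho$.

**3. A rarely visited plateau.** If $\sigma\ge1$ or $d\ge2s$, then $\rho\ge1/m$ and (i) already follows. Suppose that $R\ge C_0\log(4m)$.

Fix a smooth 1-periodic function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[5/8,7/8]$. Let $p_0\propto\exp(-b\,\chi(x_1/R))$ and $\Omega=\{0\le x_1\le\lfloor R/2\rfloor\}$. The value $\mu$ of $p_0$ on $\Omega$ is continuous in $b$. It equals $1/M$ at $b=0$ and is at most $4e^{-b}/M$. Hence some $b\le\log(4m)$ gives $\mu=1/n$.

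For large $C_0$, we have $\|\nabla\log p_0\|_{s-1}\le Cb/R\le1/2$, and $\Omega$ contains at least $M/4$ cells. Now (11) with $j=1$ gives $\mathcal R\gtrsim M/n=1/m$. ∎

## C Proofs for the diffusion-based estimator

### C.1 A common error decomposition

Taking $\phi=\gamma_t(x-\cdot)$ in the weak form of (1) gives $\mathbb E[F\gamma_t(x-X)]=\nabla p_t(x)$. So (5) holds under the hypotheses of both theorems. Define

$$E(t)=\mathbb E\int p_t\Big|\sum_iw_iF_i-S_t\Big|^2,\qquad H(t)=\mathbb E\,\mathrm{KL}(p_t\,\|\,q_t).$$

**Lemma C.1.** *We have*

$$\mathbb E\,\mathrm{KL}(p\,\|\,\hat p^{\rm diff})\le\frac Cn+\int_0^\infty\frac{E(t)}{(1+t)^2}\,dt+4\int_0^\infty\frac{t\,H(t)}{(1+t)^3}\,dt .$$

*Proof.* Fix the data. The field $\hat S_t$ is smooth for $t>0$. It is bounded on $(0,T]$ because $t\nabla\log\gamma_t$ is. Thus the sampler is well defined and continuous up to its final time.

The time reversal of $X_t$ has drift $S_t$. Apply Girsanov's theorem on $[\epsilon,T]$, where both drifts are bounded, and let $\epsilon\to0$ using lower semicontinuity of KL. This gives

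$$\mathrm{KL}(p\,\|\,\hat p^{\rm diff})\le\mathrm{KL}(p_T\,\|\,\mathrm{Unif})+\frac12\int_0^T\!\!\int p_t\,|\hat S_t-S_t|^2\,dt .$$

By Parseval's identity, the first term is at most $\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-4\pi^2|k|^2T/R^2}\lesssim1/n$. In the second term, use

$$\frac12|\hat S_t-S_t|^2\le\frac{|\sum_iw_iF_i-S_t|^2}{(1+t)^2}+\frac{t^2}{(1+t)^2}\Big|\nabla\log\frac{p_t}{q_t}\Big|^2 .$$

Both $p_t$ and $q_t$ solve the heat equation, so $\int p_t|\nabla\log(p_t/q_t)|^2=-2\frac d{dt}\mathrm{KL}(p_t\|q_t)$. Write $t^2/(1+t)^2=\int_0^t2u(1+u)^{-3}du$, apply Tonelli's theorem, and take expectations. ∎

### C.2 Proof of Thm. 4.1: universal consistency

We adapt the cone argument of Stone (1977) to Gaussian weights and a noised query point.

**Lemma C.2.** *For all $n$ and $t$, $\ \mathbb E\int p_t\sum_iw_i|F_i|^2\le C_d\,\mathbb E|F|^2$.*

*Proof.* Add an independent sample with index $0$, and write $k_i=\gamma_t(x-X_i)$, so that $p_t(x)=\mathbb Ek_0$. Exchanging indices $0$ and $j$ in the $j$th summand turns the left side into

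$$\mathbb E\Big[|F_0|^2\int\sum_{j=1}^n\frac{k_0k_j}{\sum_{i\ne j}k_i}\,dx\Big],$$

where $i$ ranges over $0,\dots,n$. We bound the integral for every configuration of points.

The terms with $k_j\le\frac12\sum_ik_i$ sum to at most $2k_0$, which integrates to $2$. At each $x$ at most one other index $j$ remains. Its term is at most $k_j$, and at most $k_jk_0/k_i$ for every $i\ne j$. For $t\ge R^2$ we are done, since $k_j\lesssim1/M$.

For $t\le R^2$, rescale and translate so that $t=1$ and the added sample is at the origin. Represent $x$ by its shortest lift to $\mathbb R^d$, and let $y$ be a lift of $X_j$ nearest to $x$. Cover $\mathbb R^d$ by $C_d$ cones of angular diameter at most $\pi/6$. In each cone, select a shortest vector of norm at least $1$ among the lifts of $X_1,\dots,X_n$, if there is one. Each of the at most $C_d$ selected indices contributes at most $\int k_j=1$. For an unselected $j$ there are two cases.

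If $|y|<1$ or $|x-y|\ge|y|/8$, then $|x-y|\ge|x|/9-1$. Lem. A.4 gives $k_j\lesssim e^{-c|x|^2}$.

Otherwise, let $z$ be the selected vector in a cone containing $y$. It is a lift of some $X_i$ with $i\ne j$, and $1\le|z|\le|y|$. Since $|x|\le9|y|/8$,

$$|x|^2-|x-z|^2\ge|z|\big(\sqrt3\,|y|-2|x-y|-|z|\big)\ge\big(\sqrt3-\tfrac54\big)|y|\ge\tfrac25|x| .$$

Lem. A.4 now gives $k_jk_0/k_i\lesssim e^{-|x|/5}$.

The bounds in both cases are integrable over $\mathbb R^d$. ∎

By Jensen's inequality, (5) and Lem. C.2, $E(t)\lesssim\mathbb E|F|^2$ for all $n$ and $t$. For fixed $t$, write

$$\sum_iw_iF_i-S_t=\frac1{n\,q_t(x)}\sum_i\gamma_t(x-X_i)\big(F_i-S_t(x)\big). \tag{12}$$

The summands are independent, centered and square integrable, and $q_t\ge\min\gamma_t>0$. Hence $E(t)\to0$. By dominated convergence, the first integral in Lem. C.1 tends to zero.

Let $P_n$ be the empirical measure of the positions. Joint convexity of KL and data processing give $\mathrm{KL}(p_t\|q_t)\le W_2^2(p,P_n)/(2t)$. The last term in Lem. C.1 is therefore at most $\mathbb EW_2^2(p,P_n)$, which tends to zero because $\mathbb T$ is compact. ∎

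### C.3 Proof of Thm. 4.2: rate of convergence

Note that $d\ge3$. Set

$$\alpha=s-1\in[0,1],\qquad t_0=m^{-2/d},\qquad \bar t=\max\{t,t_0\},\qquad \eta(t)=\min\{1,(t_0/t)^{d/2}\}.$$

We have $|f(x)-f(y)|\le2|x-y|^\alpha$, where $|x-y|$ is the distance in $\mathbb T$. In steps 1 to 4 we assume $t\le1$.

**1. Local estimates.** Since $\log p$ is 1-Lipschitz, $p_{2t}\asymp p_t\asymp p$ and $\mathbb E[|Z|^2\mid X_t=x]\lesssim1$. With (5), this gives

$$|S_t(x)-f(x)|^2\lesssim t^\alpha,\qquad \mathbb E\big[|F-S_t(x)|^2\,\big|\,X_t=x\big]\lesssim\sigma^2+t^\alpha . \tag{13}$$

Fix $x$, and let $\nu=n\,p_t(x)/\gamma_t(0)$. The variables $L_i=\gamma_t(x-X_i)/p_t(x)$ have mean one and lie in $[0,n/\nu]$. Their average is $\bar L=q_t(x)/p_t(x)$.

Let $\mathcal B$ be the event $\{\bar L<1/2\}$ if $\nu\ge1$, and the sure event if $\nu<1$. Lem. A.1 with $k=1$ gives $\mathbb P(\mathcal B)\lesssim e^{-\nu/8}$. By Lem. A.4,

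$$\int p_t\min\{1,1/\nu\}\le\min\{1,\gamma_t(0)/m\}\lesssim\eta(t). \tag{14}$$

**2. Distance to the nearest sample.** Let $d_i=|x-X_i|$ and $d_*=\min_id_i$. For $v\le dR^2$, partition $\mathbb T$ into $O(Mv^{-d/2})$ cubes $A$ of diameter at most $\sqrt v$. Then

$$\int p_t\,\mathbb P(d_*^2>v)\lesssim\sum_Ap(A)(1-p(A))^n\lesssim\eta(v).$$

For larger $v$ the left side is zero. For $\beta\in\{\alpha,1\}$, we use $\beta<d/2$ and (14) to obtain

$$\int p_t\,\mathbb E\big[\mathbf 1_{\mathcal B}\,d_*^{2\beta}\big]\lesssim t^\beta\eta(t)+\int_t^\infty\beta v^{\beta-1}\eta(v)\,dv\lesssim\bar t^{\,\beta}\eta(t). \tag{15}$$

**3. The force term.** The event $\mathcal B^c$ is nonempty only if $\nu\ge1$. In that case (12) and (13) give

$$\mathbb E\Big[\mathbf 1_{\mathcal B^c}\Big|\sum_iw_iF_i-S_t\Big|^2\Big]\le\frac4n\,\mathbb E\big[L_1^2|F_1-S_t(x)|^2\big]\lesssim\frac{\sigma^2+t^\alpha}\nu .$$

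On $\mathcal B$, condition on the positions. The label noise contributes at most $\sigma^2\sum_iw_i^2\le\sigma^2$. By (13) and Jensen's inequality, the remaining squared error is $\lesssim t^\alpha+(\sum_iw_id_i^2)^\alpha$.

Lem. A.4 gives $w_i\lesssim w_i'$, where $w_i'\propto e^{-d_i^2/(2t)}$ sums to one. Set $\Sigma=\sum_ie^{-d_i^2/(4t)}$. By Jensen's inequality,

$$\sum_iw_i'\frac{d_i^2}{4t}\le\log\sum_iw_i'e^{d_i^2/(4t)}\le\frac{d_*^2}{2t}+\log\Sigma .$$

Since $\log\Sigma\le\sqrt\Sigma$, it follows that

$$\Big(\sum_iw_id_i^2\Big)^\alpha\lesssim d_*^{2\alpha}+t^\alpha\big(1+\sqrt\Sigma\big).$$

Moreover $\mathbb E\Sigma\lesssim nt^{d/2}p_{2t}(x)\lesssim\nu$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[\mathbf 1_{\mathcal B}\sqrt\Sigma\big]\lesssim\sqrt\nu\,e^{-\nu/16}\lesssim\min\{1,1/\nu\}.$$

Integrating over $x$ with (14) and (15), we conclude that

$$E(t)\lesssim(\sigma^2+\bar t^{\,\alpha})\,\eta(t). \tag{16}$$

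**4. The denoising term.** Because $\mathbb E\bar L=1$,

$$H(t)=\int p_t\,\mathbb E[\bar L-1-\log\bar L].$$

On $\mathcal B^c$ the bracket is at most $(\bar L-1)^2$, whose mean is at most $1/\nu$. On $\mathcal B$, we have $\mathbb E[\mathbf 1_{\mathcal B}(\bar L-1)]\le0$ in both cases of its definition. Keeping only the nearest sample in $q_t$ gives

$$-\log\bar L\le\log(C\nu)+\frac{d_*^2}{2t}.$$

Also $\mathbb P(\mathcal B)\max\{0,\log(C\nu)\}\lesssim\min\{1,1/\nu\}$. By (14), and by (15) with $\beta=1$,

$$t\,H(t)\lesssim\bar t\,\eta(t)\le\bar t^{\,\alpha}\eta(t). \tag{17}$$

**5. Large times and integration.** For $t\ge1$, data processing gives $H(t)\le H(1)\lesssim1/m$.

To bound $E(t)$, define $\nu$ and $\mathcal B$ as before and use $|f|,|S_t|\le1$. The contribution of $\mathcal B^c$ is $\lesssim(1+\sigma^2)/\nu$, and that of $\mathcal B$ is $\lesssim(1+\sigma^2)e^{-\nu/8}$. Since $\gamma_t(0)\le\gamma_1(0)\lesssim1$, the first inequality in (14) gives $E(t)\lesssim(1+\sigma^2)/m$.

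Insert these bounds, (16) and (17) into Lem. C.1. Since $1\le\alpha+1=s<d/2$ and $1/m=t_0^{d/2}$,

$$\mathbb E\,\mathrm{KL}(p\,\|\,\hat p^{\rm diff})\lesssim\frac{1+\sigma^2}m+\int_0^1(\sigma^2+\bar t^{\,\alpha})\,\eta(t)\,dt\lesssim t_0^s+\sigma^2t_0=m^{-2s/d}+\sigma^2m^{-2/d}.\qquad∎$$
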